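# How Much Packet Loss Can Distributed Learning Absorb? A Tight Answer for Quadratic Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. showed that parameter-server training converges when each packet is dropped with probability $p$, and argued that the effect of $p$ fades as the system grows. We determine how fast it can fade. Let $n$ workers hold $1$-smooth quadratics, not necessarily convex, whose average is $1/\kappa$-strongly convex, and put

$$\Lambda=\sqrt\kappa+\frac1{1-p}\Big(1+\frac{\sqrt\kappa}{n^{1/4}}\Big).$$

We give an algorithm that reaches accuracy $\epsilon$ in $O(\Lambda\log(\kappa/\epsilon))$ rounds, with real-valued packets, losses in both directions and no acknowledgements. We then consider acknowledged packets with a fixed number $w\ge5$ of bits per coordinate. For $n\ge3$, $\kappa\ge100$, high accuracy and large dimension, we prove that the minimax number of rounds is $\Theta(\Lambda\log(1/\epsilon))$. The lower bound covers all protocols, with arbitrary coding and unlimited local computation. In this setting, if $\kappa\ge\sqrt n$, packet loss costs only a constant factor exactly when $1-p=\Omega(n^{-1/4})$. We also derive upper bounds for stochastic gradients and for nonconvex objectives with a Lipschitz Hessian.

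## 1 Introduction

A distributed learning system can treat lost packets in two ways. The network can repair the losses, or the learning algorithm can tolerate them. Yu et al. (2018) studied the second option in the standard sharded architecture:

1. **Partitioning.** The model is cut into blocks, and each server owns one.
2. **Reduce-Scatter.** Every worker sends one packet to every server.
3. **All-Gather.** Every server sends one packet to every worker.

Each packet arrives with probability $q=1-p$. Their RPS algorithm converges at the order of ordinary SGD for fixed $p$, and they argue that larger systems tolerate more loss.

Their bound does not say how much more, and it has no matching lower bound. Retransmitting every packet until it arrives costs a factor of at least $1/q$, whatever the number of workers. The case for tolerating loss therefore rests on the following question: *What is the smallest slowdown that any algorithm can achieve at drop rate $p$, and how does it depend on the number of workers?*

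We answer this question for strongly convex quadratic objectives. As in Yu et al., the local losses are smooth, may differ across workers, and need not be convex. For acknowledged packets of fixed precision, high accuracy and large dimension, the optimal number of rounds is

$$\Theta\Big(\Big(\sqrt\kappa+\frac1q+\frac{\sqrt\kappa}{q\,n^{1/4}}\Big)\log\frac1\epsilon\Big).$$

Corollary 3 gives the precise conditions. The first term is the cost on a reliable network. When $\kappa\ge\sqrt n$, the optimal slowdown is thus $\Theta(1+1/(qn^{1/4}))$.

For the upper bound, servers send an extrapolated model, chosen so that every worker's partly stale copy is correct in expectation. The remaining errors average out across workers, and two nested momentum loops keep them from being amplified.

For the lower bound, we follow the conditional mean of each worker's Hessian as the transcript grows. These means generate a nilpotent operator whose Frobenius norm is controlled by the number of delivered bits. The argument assumes nothing about the form of the messages.

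**Organization.** Section 2 reviews related work, and Section 3 defines the problem. Section 4 presents the algorithm, Section 5 states and discusses the guarantees, and Section 6 concludes. All proofs are in the supplemental materials.

## 2 Related Work

**Learning with packet loss.** Yu et al. (2018) analyze model averaging for smooth nonconvex stochastic objectives. Weintraub et al. (2025) study unbiased aggregation and bounded model drift in a similar architecture. Neither gives a lower bound.

**Compressed communication.** A lossy link resembles a random sparsifier that keeps a fraction $q$ of the coordinates. For convex local losses and a perfect downlink, Li et al. (2020) and He et al. (2023) give accelerated rates. The latter also prove lower bounds in a compressor model.

With both directions compressed, 2Direction (Tyurin and Richtárik, 2023) guarantees $\tilde O(\sqrt\kappa/q)$ rounds, and BiCoLoR (Condat et al., 2026) communicates $\tilde O(d\sqrt\kappa)$ coordinates. These results cover non-quadratic convex losses, but the bounds do not improve with $n$. Tyurin (2025) proves a barrier to such improvement for zero-respecting sparsified methods on general smooth nonconvex functions.

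The idea that independent downlink errors cancel on nearly quadratic objectives appears in Philippenko and Dieuleveut (2021) and Gruntkowska et al. (2024). The latter, and Begunov and Tyurin (2026), obtain a slowdown of $1+1/(qn^{1/3})$ on quadratics. That slowdown is measured against *unaccelerated* gradient descent, and their methods use occasional synchronized full transmissions. These are the closest earlier upper bounds.

**Sums of nonconvex functions.** The exponent $1/4$ parallels the $n^{3/4}\sqrt\kappa$ gradient complexity of sequential finite-sum optimization (Allen-Zhu, 2018). Zhou and Gu (2019) prove a matching bound for linear-span methods under average smoothness. Our gradient table is that of SAGA (Defazio et al., 2014). Our outer loop follows Catalyst (Lin et al., 2015) and Katyusha X (Allen-Zhu, 2018).

**Communication lower bounds.** Arjevani and Shamir (2015) bound rounds under a structural assumption, and bits for one-round protocols. Braverman et al. (2020) bound gradient queries. Vempala et al. (2020), Korhonen and Alistarh (2021), and Ghadiri et al. (2024) bound bits for general protocols, but their lower bounds do not have the form $d\sqrt\kappa$.

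## 3 Problem Setup

We minimize

$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d,$$

where only worker $i$ has access to $f_i$. There are $m\ge1$ servers, which hold no data initially. The dimension $d$ is a multiple of $2m$.

**Unreliable network connection.** In a round, each server sends a packet to each worker, and then each worker sends a packet to each server. Packets arrive independently with a known probability $q=1-p>0$. The output $\hat x$ is a function of the servers' final states. We use two packet models.

- In the **plain model**, a packet holds $d/m$ real numbers and the sender gets no feedback. These are the packets of RPS.
- In the **$w$-bit model**, a packet is an arbitrary string of $wd/m$ bits and the sender learns whether it arrived. Local computation and shared randomness are unlimited.

A lower bound for all protocols needs the second model, because one real number can encode an entire input.

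**Definitions and notations.**

- $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.
- $C$, $c$ and $\lesssim$ refer to positive absolute constants.
- $\Lambda=\Lambda(\kappa)=\sqrt\kappa+1/q+\sqrt\kappa/(qn^{1/4})$.

## 4 Algorithm

### 4.1 Our Algorithm: Extrapolate and Hold

The state is $\mathsf s=(v,z^1,\dots,z^n,h^1,\dots,h^n)$. The model $v$ and the stored gradients $h^i$ are sharded over the servers. Worker $i$ holds a model copy $z^i$. We write $\bar h=\frac1n\sum_ih^i$.

The maps $\mathcal B^i_t$ and $\mathcal C^i_t$ zero out the blocks lost in round $t$ on worker $i$'s downlink and uplink, respectively. For large absolute constants $C_0$ and $C_1$, set

$$a=\frac q{16},\quad \lambda=\frac1\kappa+C_0\Big(q^2+\frac1{\sqrt n}\Big),\quad \gamma=\frac{2a^2}\lambda,\quad K=\Big\lceil\frac{C_1}q\Big\rceil,\quad a'=\frac1{8\sqrt{1+\lambda\kappa}},$$

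and let $\beta=\frac{1-a}{1+a}$ and $\beta'=\frac{1-a'}{1+a'}$.

> **Algorithm 1.**
>
> **Epoch$(\mathsf s)$.** Set $x_1=y_1=y_0=v$, $z_0^i=z^i$ and $h_0^i=h^i$. For $t=1,\dots,K$:
>
> 1. The servers send the blocks of $\tilde y_t=y_{t-1}+(y_t-y_{t-1})/q$. Each worker overwrites the blocks it receives:
> $$z_t^i=z_{t-1}^i+\mathcal B_t^i(\tilde y_t-z_{t-1}^i).$$
> 2. Worker $i$ sends the blocks of $\nabla f_i(z_t^i)$. Each server overwrites the blocks it receives:
> $$h_t^i=h_{t-1}^i+\mathcal C_t^i(\nabla f_i(z_t^i)-h_{t-1}^i).$$
> 3. The servers set $g_t=\bar h_{t-1}+(\bar h_t-\bar h_{t-1})/q$ and
> $$x_{t+1}=y_t-\gamma\big(g_t+\lambda(y_t-v)\big),\qquad y_{t+1}=x_{t+1}+\beta(x_{t+1}-x_t).$$
>
> Return the state $(y_K,(z_K^i)_i,(h_K^i)_i)$.
>
> **Main loop.** Set $\mathsf s_1=\mathsf s_0'=0$. For $k=1,\dots,N$, let
> $$\mathsf s_k'=\mathrm{Epoch}(\mathsf s_k),\qquad \mathsf s_{k+1}=\mathsf s_k'+\beta'(\mathsf s_k'-\mathsf s_{k-1}').$$
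> Output the model $v_N$ of $\mathsf s_N$.

All server operations are blockwise, and each worker computes one gradient per round. The outer extrapolation needs no communication, since every node applies it to its own variables.

### 4.2 The Algorithm From a Global Viewpoint

Let $f_i$ be quadratic with Hessian $H_i$. Write $\Delta_t=y_t-y_{t-1}$ and $e_t^i=z_t^i-y_t$. Step 1 gives

$$e_t^i=p\,e_{t-1}^i+\xi_t^i,\qquad \xi_t^i=(\mathcal B_t^i-qI)(\Delta_t/q-e_{t-1}^i).\tag{1}$$

The term $\xi_t^i$ has conditional mean zero. The extrapolation therefore cancels the lag of the stale blocks exactly in expectation.

Let $\bar e_t=\frac1n\sum_iH_ie_t^i$. Steps 2 and 3 give

$$g_t=\nabla f(y_t)+\bar e_t+\zeta_t,\qquad \zeta_t=\frac1{nq}\sum_i(\mathcal C_t^i-qI)(\nabla f_i(z_t^i)-h_{t-1}^i),\tag{2}$$

where $\zeta_t$ also has conditional mean zero.

Informally, $1/q$ momentum steps resolve curvature down to $q^2$, while the averaged errors obscure curvature below $n^{-1/2}$. An epoch can thus solve a proximal problem with parameter $\lambda$. The main loop needs about $\sqrt{\lambda\kappa}$ epochs per constant reduction of the error, and $\sqrt{\lambda\kappa}/q$ has the order of $\Lambda$.

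## 5 Theoretical Guarantees and Discussion

We scale the smoothness constant to $1$.

**Assumption 1.**

1. **Smooth local losses:** $f_i(x)=\frac12x^\top H_ix-b_i^\top x$, where $H_i$ is symmetric and $\|H_i\|\le1$.
2. **Strongly convex average:** $H=\frac1n\sum_iH_i\succeq I/\kappa$.
3. **Normalization:** $\|b_i\|\le1$, and the minimizer satisfies $\|x^*\|\le1$.

**Theorem 1 (Convergence of Algorithm 1).** Under Assumption 1, in the plain model, Algorithm 1 run for $T=NK$ rounds satisfies

$$\mathbb E\|v_N-x^*\|^2\le C\kappa^3\exp(-cT/\Lambda).$$

Let $T^*$ be the least number of rounds in which some protocol in the $w$-bit model achieves $\|\hat x-x^*\|^2\le\epsilon$ with probability at least $2/3$ on every instance satisfying Assumption 1.

**Theorem 2 (Lower bound for all protocols).** Fix $n\ge3$, $\kappa\ge100$, $0<\epsilon\le\max(n,\kappa)^{-4}$, and any $m,p,w$. For all sufficiently large $d$,

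$$T^*\ge c\Big(\sqrt\kappa+\frac1{wq}\Big(1+\frac{\sqrt\kappa}{n^{1/4}}\Big)\Big)\log\frac1\epsilon.$$

This holds even if the downlink is reliable and unlimited, the servers pool their information, and all losses are announced in advance.

A quantized version of Algorithm 1 meets this bound in the same model.

**Corollary 3 (The optimal rate).** In the setting of Theorem 2, with $w\ge5$ and $d$ sufficiently large,

$$\frac cw\,\Lambda\log\frac1\epsilon\le T^*\le C\Lambda\log\frac1\epsilon.$$

The upper bound has two further consequences in the plain model.

**Corollary 4 (Stochastic gradients).** Under Assumption 1, suppose each worker can only draw one independent unbiased gradient per round, with variance at most $\sigma^2$ at every point. For $\epsilon\le1/2$, one can achieve $\mathbb E\|\hat x-x^*\|^2\le\epsilon$ in

$$O\Big(\frac{\kappa^2\sigma^2}{n\epsilon}+\Lambda\log\frac{\kappa(1+\sigma)}\epsilon\Big)\ \text{rounds}.$$

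**Corollary 5 (Nonconvex objectives).** Let each $f_i$ be twice continuously differentiable and $1$-smooth, with exact gradients and Hessian–vector products available. Let $\nabla^2f$ be $\rho$-Lipschitz, $f(0)-\inf f\le\Delta_f$, and $0<\rho\epsilon\le1$. With probability at least $0.9$, one can find $x$ with $\|\nabla f(x)\|\le\epsilon$ in

$$\tilde O\Big(\Big(1+\frac{\Delta_f\sqrt\rho}{\epsilon^{3/2}}\Big)\Big[\frac1{(\rho\epsilon)^{1/4}}\Big(1+\frac1{qn^{1/4}}\Big)+\frac1q\Big]\Big)$$

rounds. Here $\tilde O$ hides polylogarithmic factors in the parameters, including $d$.

We add four remarks.

- **(The tolerable drop rate.)** In Corollary 3, fix $w$ and let $\kappa\ge\sqrt n$. The slowdown relative to $p=0$ is bounded if and only if $q=\Omega(n^{-1/4})$. At that threshold, retransmission costs a factor of order at least $n^{1/4}$.
- **(What matters.)** The optimal rate improves with the number of workers. At a fixed total bandwidth per worker, it does not depend on the number of servers. A perfect downlink would improve it by at most a constant factor.
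- **(Noise and heterogeneity.)** In the bound for RPS, both $p$ and the gradient heterogeneity enter the leading term. In Corollary 4, which is restricted to quadratics, neither enters the $1/\epsilon$ term.
- **(Limits.)** The hard instances have indefinite local Hessians. Theorem 1 covers convex local losses such as least squares, but we do not prove it optimal on that subclass. We also do not prove Corollary 5 optimal. The dimension threshold in Theorem 2 is not explicit.

## 6 Conclusion

For high-dimensional quadratic problems at high accuracy, we determined the cost of packet loss up to constants, over all protocols of fixed precision. More workers do make loss cheaper. On problems with $\kappa\ge\sqrt n$, they reduce its cost by a factor of up to $n^{1/4}$, and no coding scheme does better. Whether convexity of the local losses improves this exponent when both directions are lossy is not settled here.

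# Supplemental Materials

## A Notations

For a family $u=(u^1,\dots,u^n)$ indexed by the workers, let $\|u\|^2=\frac1n\sum_i\|u^i\|^2$. For a random sequence, a rate $a$ and a finite horizon $N$, let

$$[\![u]\!]^2=\sum_{t=1}^N\mathrm e^{at}\,\mathbb E\|u_t\|^2.$$

Auxiliary symbols are local to each appendix.

We analyze Algorithm 1 for slightly more general links. In each communication step, conditionally on the past, the links of different workers must be independent, and each link $\mathcal B$ must satisfy

$$\mathbb E\,\mathcal B(u)=qu,\qquad \mathbb E\|\mathcal B(u)\|^2\le q(\|u\|^2+\tau^2).\tag{3}$$

Its variance is then at most $pq\|u\|^2+q\tau^2$. Plain packets satisfy (3) with $\tau=0$. Identities (1) and (2) hold for all such links.

## B Proof of Theorem 1

We prove the following statement, which contains Theorem 1.

**Proposition 6.** Under Assumptions 1.1 and 1.2 and condition (3),

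$$\mathbb E\|v_N-x^*\|^2\lesssim\kappa^3\Big[\mathrm e^{-cNK/\Lambda}\Big(\|x^*\|^2+\frac1n\sum_i\|b_i\|^2\Big)+\tau^2\Big].$$

We first bound the response of momentum to noise. We then apply that bound to each of the two loops.

### B.1 Momentum with filtered noise

**Lemma 7.** Let $0<a\le1/8$ and $\beta=\frac{1-a}{1+a}$. Let $S$ be symmetric with spectrum in $[2a^2,1.1]$. Starting from deterministic $x_1=y_1=y_0$, let

$$x_{t+1}=(I-S)y_t+\nu_t,\qquad y_{t+1}=x_{t+1}+\beta(x_{t+1}-x_t).$$

Suppose $\nu_t=\sum_{j=1}^t\pi_{t-j}\xi_j$, where the $\pi_j$ are fixed scalars and $\mathbb E[\xi_j\xi_{j'}^\top]=0$ for $j\ne j'$. Put $\Gamma=\sum_j|\pi_j|\mathrm e^{aj/2}$ and $\Delta_t=y_t-y_{t-1}$. Then

$$\sqrt a\,[\![\Delta]\!]+\mathrm e^{aN/2}\big(\mathbb E\|S^{1/2}y_N\|^2\big)^{1/2}\lesssim\|S^{1/2}y_1\|+\Gamma[\![\xi]\!],\tag{4}$$

$$[\![Sy]\!]\lesssim\|y_1\|+\Gamma[\![\xi]\!].\tag{5}$$

If $\nu$ is a sum of several such inputs, their contributions add.

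*Proof.* Fix an eigenvalue $s$ of $S$. We claim that every solution of $u_{t+1}=(1-s)((1+\beta)u_t-\beta u_{t-1})$ satisfies

$$\sqrt s\,|u_t|+|u_t-u_{t-1}|\lesssim(\sqrt s\,|u_0|+|u_1-u_0|)\,\mathrm e^{-(a+s/2)t}.$$

If $s\le0.9$, the characteristic roots $z,\bar z$ are complex and satisfy

$$|z|^2=\beta(1-s)\in[0.07,\mathrm e^{-2a-s}],\qquad|1-z|^2=s,\qquad(\operatorname{Im}z)^2=|z|^2\frac{s-a^2}{1-a^2}\gtrsim s.$$

Thus $u_t=\operatorname{Re}(\omega z^t)$ with $\sqrt s\,|\omega|\lesssim\sqrt s\,|u_0|+|u_1-u_0|$, and the claim follows. If $s>0.9$, then $|u_{t+1}|\le0.2|u_t|+0.1|u_{t-1}|$. The solution decays as $2^{-t}$, and $1/2\le\mathrm e^{-a-s/2}$.

By linearity,

$$y_t=F_t(S)y_1+\sum_{j<t}G_{t-j}(S)\nu_j$$

for polynomials $F_t,G_t$. Applying the claim with $(u_0,u_1)=(1,1)$ and $(0,1)$ gives

$$\begin{aligned}\sqrt s\,|F_t|+|F_t-F_{t-1}|&\lesssim\sqrt s\,\mathrm e^{-(a+s/2)t},\\ \sqrt s\,|G_t|+|G_t-G_{t-1}|&\lesssim\mathrm e^{-(a+s/2)t}.\end{aligned}\tag{6}$$

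Suppose first that $\nu=\xi$. The responses to different $\xi_j$ are orthogonal in mean square. Then (4) and (5) follow from (6) and

$$\sum_{t\ge1}\mathrm e^{at}\mathrm e^{-(2a+s)t}\le\frac1{a+s}.$$

Delaying an input by $j$ steps multiplies these bounds by at most $\mathrm e^{aj/2}$. The triangle inequality gives the general case. ∎

### B.2 One epoch

Consider a state with model $y$. Define its errors by

$$e^i=z^i-y,\qquad c^i=h^i-\nabla f_i(y),\qquad\bar e=\frac1n\sum_iH_ie^i,\qquad J=\|e\|+\|c\|+\frac{\|\bar e\|}\lambda.$$

Let $v^+$ minimize $f(x)+\frac\lambda2\|x-v\|^2$. Put

$$S=\gamma(H+\lambda I),\qquad|x|=\|(I+H/\lambda)^{1/2}x\|,\qquad U=|v-v^+|.$$

The spectrum of $S$ lies in $[2a^2,1]$, and $\|S^{1/2}x\|=\sqrt2\,a|x|$.

**Lemma 8.** There is an absolute $C_0$ such that, for every $\eta\in(0,0.1]$, the following holds when $C_1$ is large enough in terms of $\eta$. Conditionally on the initial state of an epoch,

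$$\big(\mathbb E(|y_K-v^+|+J_K)^2\big)^{1/2}\le\eta(U+J_0)+C\tau,\tag{7}$$

$$\mathbb E\,\bar e_K=p^K\bar e_0,\qquad\mathbb E[y_K-v^+]=F(v-v^+)+X\bar e_0.\tag{8}$$

Here $F$ and $X$ are fixed polynomials in $H$, with $\|F\|\le\eta$ and $|Xu|\le\eta\|u\|/\lambda$ for all $u$. Also $p^K\le\eta$.

*Proof.* Use $[\![\cdot]\!]$ with rate $a$ and horizon $K$. By (1) and (3),

$$\begin{aligned}\mathbb E\|e_t\|^2&\le\mathbb E\big[p^2\|e_{t-1}\|^2+pq\|\Delta_t/q-e_{t-1}\|^2\big]+q\tau^2\\&\le(1-\tfrac q2)\mathbb E\|e_{t-1}\|^2+\tfrac3q\mathbb E\|\Delta_t\|^2+q\tau^2.\end{aligned}$$

For the uplink, put $\alpha=c_{t-1}^i-H_i\Delta_t$. Then $c_t^i=\alpha+\mathcal C_t^i(H_ie_t^i-\alpha)$. Its conditional second moment is at most $p\|\alpha\|^2+q\|e_t^i\|^2+q\tau^2$. Hence

$$\mathbb E\|c_t\|^2\le(1-\tfrac q2)\mathbb E\|c_{t-1}\|^2+\tfrac3q\mathbb E\|\Delta_t\|^2+q\,\mathbb E\|e_t\|^2+q\tau^2.$$

Let $Z=J_0+\mathrm e^{aK/2}\tau+[\![\Delta]\!]/\sqrt q$. Multiply both recursions by $\mathrm e^{at}$ and sum, using $\mathrm e^a(1-q/2)\le1-q/4$. This gives

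$$q[\![e]\!]^2+q[\![c]\!]^2+\mathrm e^{aK}\,\mathbb E(\|e_K\|^2+\|c_K\|^2)\lesssim Z^2.\tag{9}$$

Put $\bar\xi_t=\frac1n\sum_iH_i\xi_t^i$, so that $\bar e_t=p\bar e_{t-1}+\bar\xi_t$. Both $\bar\xi$ and $\zeta$ are martingale difference sequences. Independence across workers, (3) and (9) give

$$[\![\bar\xi]\!]\lesssim\frac Z{\sqrt n},\qquad[\![\zeta]\!]\lesssim\frac Z{q\sqrt n}.\tag{10}$$

By (2), the sequences $x_t-v^+$ and $y_t-v^+$ obey the recursion of Lemma 7 with input $-\gamma(\bar e_t+\zeta_t)$. The sequence $\bar e$ arises by applying the filter $\pi_j=p^j$ to the orthogonal sequence $\bar\xi_1+p\bar e_0,\bar\xi_2,\bar\xi_3,\dots$. This filter has $\Gamma\lesssim1/q$.

Divide (4) by $q$, and use $\gamma\le q^2/\lambda$ and $\lambda\sqrt n\ge C_0$. We obtain

$$\frac{[\![\Delta]\!]}{\sqrt q}+\mathrm e^{aK/2}\big(\mathbb E|y_K-v^+|^2\big)^{1/2}\lesssim U+J_0+\frac Z{C_0}.\tag{11}$$

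The implied constant does not depend on $C_0$. For large $C_0$ the last term can be absorbed, so

$$Z\lesssim U+J_0+\mathrm e^{aK/2}\tau.$$

By orthogonality and (10), we also have

$$\mathrm e^{aK}\,\mathbb E\|\bar e_K\|^2\le\|\bar e_0\|^2+[\![\bar\xi]\!]^2\lesssim\lambda^2Z^2.$$

Together with (9) and (11), this proves (7) with coefficient $C\mathrm e^{-aK/2}$, which is at most $\eta$ for large $C_1$.

Taking expectations in the linear recursions gives (8), with

$$F=F_K(S),\qquad X=-\gamma\sum_{j=1}^{K-1}p^jG_{K-j}(S).$$

By (6), $\|F\|\lesssim\mathrm e^{-aK}$ and $|Xu|\lesssim\mathrm e^{-aK}\|u\|/\lambda$. Finally, $p^K\le\mathrm e^{-C_1}$. ∎

### B.3 Proof of Proposition 6

Now use $[\![\cdot]\!]$ with rate $a'$ and horizon $N$, indexed by epochs. Unprimed errors refer to $\mathsf s_k$ and primed errors to $\mathsf s_k'$. Put

$$Y=[\![U]\!]+[\![J]\!],\qquad W=\eta Y+C\tau[\![1]\!].$$

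We have $v-v^+=H(H+\lambda I)^{-1}(v-x^*)$. Therefore (8) gives

$$v_k'-x^*=(I-S')(v_k-x^*)+X\bar e_k+\nu_k,\qquad\bar e_k'=p^K\bar e_k+\xi_k,\tag{12}$$

where $\nu$ and $\xi$ are martingale difference sequences and

$$S'=(I-F)H(H+\lambda I)^{-1}.$$

The spectrum of $S'$ lies in $[0.9/(1+\lambda\kappa),1.1]\subset[2a'^2,1.1]$. Moreover, $U_k\le2|S'(v_k-x^*)|$. By (7), each of $[\![J']\!]$, $[\![\,|\nu|\,]\!]$ and $[\![\xi]\!]/\lambda$ is at most $W$.

The errors $e,c,\bar e$ are affine functions of the state, so the main loop extrapolates them along with the state. This has two consequences.

First, $J_{k+1}\le2J_k'+J_{k-1}'$, and $J_0'=J_1$. Hence

$$[\![J]\!]\lesssim J_1+W.$$

Second, let $\mathsf z$ be the unit delay and $P=(1+\beta')\mathsf z-\beta'\mathsf z^2$. Since $\bar e_1=\bar e_0'=0$, we have

$$\bar e=P(1-p^KP)^{-1}\xi.$$

The filter $P$ has $\Gamma\le4$, and $p^K\le0.1$. So the displayed filter has $\Gamma\le7$.

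Multiply the first equation of (12) by $(I+H/\lambda)^{1/2}$, which commutes with $S'$. Then (5) gives $[\![U]\!]\lesssim|x^*|+W$. Altogether,

$$Y\lesssim|x^*|+J_1+\eta Y+\tau[\![1]\!],$$

with a constant independent of $\eta$. Fix $\eta$ small enough to absorb $\eta Y$. This also fixes $C_1$.

To finish, use $\mathrm e^{a'N}\mathbb EU_N^2\le Y^2$ together with

$$\|v_N-x^*\|\le(1+\lambda\kappa)U_N\lesssim\kappa U_N,\qquad|x^*|^2\le2\kappa\|x^*\|^2,$$

$$J_1^2=\frac1n\sum_i\|b_i\|^2,\qquad[\![1]\!]^2\lesssim\sqrt\kappa\,\mathrm e^{a'N},\qquad K/a'\lesssim\Lambda.$$

These bounds give the proposition. ∎

## C Proof of Theorem 2

Fix $r\ge3$ and $\delta\in(0,1/2]$. Put $\vartheta=1-\delta$ and $\theta=\vartheta/\sqrt{r-1}$. For symmetric matrices $X_1,\dots,X_r$, define

$$B(X)=(1+\vartheta^2)I-\theta\sum_{i=1}^rX_i.$$

Let $O_1,\dots,O_r$ be independent Haar orthogonal matrices of size $d/2$. Player $i$ holds

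$$A_i=\begin{pmatrix}0&O_i\\O_i^\top&0\end{pmatrix}.$$

Let $\phi$ be the first coordinate vector. The players' task is to solve $B(A)u=\phi$. All limits are taken as $d\to\infty$ with the other parameters fixed.

We need two properties of these matrices, proved in Appendix E.

**Lemma 9.** For every event $\Omega$ of positive probability determined by $A_i$,

$$\|\mathbb E[A_i\mid\Omega]\|_F^2\le\frac{24}d\ln\frac1{\Pr(\Omega)}.$$

**Lemma 10.** With probability tending to one, $\frac{\delta^2}2I\preceq B(A)\preceq4I$. Moreover, $\phi^\top B(A)^{-1}\phi\to1/(1-\theta^2)$ in probability.

The proof rests on the following notion. Symmetric contractions $X_1,\dots,X_r$ form a **causal family with $L$ stages** if there are mutually orthogonal projections $E_0=\phi\phi^\top,E_1,\dots,E_L$ that sum to $I$, and labels $i_1,\dots,i_L\in[r]$, such that

$$E_sX_iE_{s'}=0\quad\text{unless}\quad i_{\max(s,s')}=i.$$

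Stage $0$ has no label. We show that every protocol sees only a causal family, and that causal families of small Frobenius norm cannot reproduce Lemma 10.

### C.1 Protocols see causal families

In a *blackboard protocol*, the players take turns writing messages. Each message depends on the writer's input and on the board so far.

**Lemma 11.** Fix $S$ and $C_*$. Consider a deterministic blackboard protocol with $S$ turns, whose speakers and message lengths are fixed in advance. Suppose player $i$ writes $\ell_i\le C_*d$ bits in total. Suppose the output $x$ is a function of the board with $\|x\|\le C_*$.

Then, for large $d$, there is a random causal family $X$ with $S+1$ stages such that

$$\mathbb E\|X_i\|_F^2\le\frac{48\ell_i}d,\qquad\mathbb E|x^\top(A_i-X_i)x|=o(1).$$

The $o(1)$ is uniform over all such protocols.

*Proof.* **Step 1: extra messages.** We use a conditioning argument in the spirit of Montanari (2008) and Raghavendra and Tan (2012).

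After each message, the speaker $i$ repeats the following step for as long as possible. If some $Q$ with $\|Q\|_F=1$ has

$$\operatorname{Var}(\langle Q,A_i\rangle\mid\text{board})>d^{-1/2},$$

the speaker picks one such $Q$ by a public rule. It then writes $\langle Q,A_i\rangle$, rounded to the nearest multiple of $d^{-1/4}$. For large $d$, this symbol takes at most $d$ values. The original messages ignore these extra symbols.

The inputs consistent with any board form a product set $\prod_i\Omega_i$. So the inputs remain conditionally independent, and a player's conditional law changes only when that player writes. Initially all the variances above are at most $4/d$. Hence, at the end of every turn, they are at most $d^{-1/2}$ for every player.

Let $\hat A_i$ be the conditional mean of $A_i$. It is a martingale that starts at $0$ and satisfies $\|\hat A_i\|\le1$. An extra symbol leaves variance at most $d^{-1/2}/4$ in the direction $Q$. It therefore raises $\|\hat A_i\|_F^2$ by at least $\frac34d^{-1/2}$ in conditional expectation. Since $\|\hat A_i\|_F^2\le d$, the process ends almost surely.

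Let $\mu_i$ be the final value of $\mathbb E\|\hat A_i\|_F^2$. The expected number of extra symbols from player $i$ is at most $\frac43\sqrt d\,\mu_i$.

The probability $\Pr(\Omega_i)$ is the product of the conditional probabilities of player $i$'s symbols. Bounding each conditional entropy by the logarithm of the alphabet size and applying Lemma 9 gives

$$\mu_i\le\frac{24}d\Big(\ell_i+\frac43\sqrt d\,\mu_i\ln d\Big).$$

Thus $\mu_i\le48\ell_i/d$ for large $d$.

**Step 2: the stages.** Let $i_s$ be the speaker in turn $s$. Let $D_s$ be the change in $\hat A_{i_s}$ during that turn, including the extra symbols. By orthogonality of martingale increments,

$$\sum_{s:\,i_s=i}\mathbb E\|D_s\|_F^2=\mu_i=O(1).$$

Put $V_0=\operatorname{span}(\phi)$. Obtain $V_s$ by adding to $V_{s-1}$ all eigenvectors of $D_s$ whose eigenvalues exceed $d^{-1/12}$ in absolute value. Let $\Pi_s$ be the projection onto $V_s$. Then

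$$\mathbb E\dim V_s=O(d^{1/6}),\qquad\|D_s-\Pi_sD_s\Pi_s\|\le2d^{-1/12}.$$

The space $V_{s-1}$ is known before turn $s$. For unit vectors $u,u'$ in this space, the conditional second moment of $u^\top D_su'$ is at most the conditional variance of $u^\top A_{i_s}u'$, which is at most $d^{-1/2}$. Summing over an orthonormal basis gives

$$\mathbb E\|\Pi_{s-1}D_s\Pi_{s-1}\|_F\le d^{-1/4}\,\mathbb E\dim V_{s-1}=O(d^{-1/12}).$$

Define

$$\tilde X_i=\sum_{s:\,i_s=i}\big(\Pi_sD_s\Pi_s-\Pi_{s-1}D_s\Pi_{s-1}\big).$$

The preceding bounds show that $\mathbb E\|\hat A_i-\tilde X_i\|=o(1)$.

Let $E_s=\Pi_s-\Pi_{s-1}$ for $1\le s\le S$. Let $E_{S+1}=I-\Pi_S$, with an arbitrary label. The term of $\tilde X_i$ for turn $s$ consists of the blocks $E_jD_sE_{j'}$ with $\max(j,j')=s$. So $\tilde X_i$ has the causal pattern, and

$$\|\tilde X_i\|_F^2\le\sum_{s:\,i_s=i}\|D_s\|_F^2.$$

Set $X_i=\tilde X_i/\max(1,\|\tilde X_i\|)$. Since $\|\hat A_i\|\le1$, we still have $\mathbb E\|\hat A_i-X_i\|=o(1)$.

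Finally, $x$ is determined by the board. The variance bound therefore gives $\mathbb E|x^\top(A_i-\hat A_i)x|\le C_*^2d^{-1/4}$. ∎

### C.2 An inequality for causal families

The next lemma is related to the norm computation of Akemann and Ostrand (1976) and to the numerical radius bound of Haagerup and de la Harpe (1992).

**Lemma 12.** Let $X$ be a causal family with $L$ stages. Put

$$M=\frac1{r-1}\sum_i\|X_i\|_F^2,\qquad K=\min(44M,L).$$

Then, for every $x$,

$$x^\top B(X)x\ge\Big(1-\theta^2+\frac{\delta^2\vartheta^{2K}}{144}\Big)\langle x,\phi\rangle^2.$$

*Proof.* Let $P_i=\sum_{s:\,i_s=i}E_s$. Write $x_i=P_ix$ and $x_{-i}=x-x_i$. For all $x,y$,

$$\begin{aligned}\sum_i\langle x_i,y_i\rangle&=\langle x,y\rangle-\langle x,\phi\rangle\langle y,\phi\rangle,\\\sum_i\langle x_{-i},y_{-i}\rangle&=(r-1)\langle x,y\rangle+\langle x,\phi\rangle\langle y,\phi\rangle.\end{aligned}\tag{13}$$

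**Step 1: a sum of squares.** Embed $\mathbb R^d$ as the first summand of $\mathbb R^d\oplus\mathbb R^d$. Define

$$R_i=\begin{pmatrix}X_i&(I-X_i^2)^{1/2}\\(I-X_i^2)^{1/2}&-X_i\end{pmatrix},\qquad\rho_i=x_i-\theta R_ix_{-i}.$$

Each $R_i$ is symmetric with $R_i^2=I$. Causality gives $\langle x_{-i},X_ix_{-i}\rangle=0$. Expanding, we find

$$\langle\rho_i,(I-\theta R_i)\rho_i\rangle=\|x_i\|^2+\theta^2\|x_{-i}\|^2-\theta\langle x,X_ix\rangle.$$

Sum over $i$, and use (13) and $1-\theta\ge1/4$. This yields

$$x^\top B(X)x\ge(1-\theta^2)\langle x,\phi\rangle^2+\frac14\sum_i\|\rho_i\|^2.\tag{14}$$

**Step 2: a nilpotent operator.** Let

$$N=\frac1{\sqrt{r-1}}\sum_iP_iX_i(I-P_i).$$

By causality, $E_sNE_{s'}=0$ unless $s>s'$. So $N^k=0$ for $k>L$, and the range of $N$ is orthogonal to $\phi$.

By (13), $\|Nu\|^2\le\|u\|^2+\langle u,\phi\rangle^2/(r-1)$. Hence $\|N^k\phi\|\le2$ for all $k$. We also have $\|N\|_F^2\le M$.

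We next use a classical estimate for triangular matrices. Choose an orthonormal basis in which $N$ is strictly lower triangular, and let $\sigma_j$ be the squared norm of row $j$. By Cauchy–Schwarz,

$$|(N^k\phi)_j|^2\le\sigma_j\sum_{j'<j}|(N^{k-1}\phi)_{j'}|^2.$$

Iterating gives

$$\|N^k\phi\|^2\le\sum_{j_1<\dots<j_k}\sigma_{j_1}\cdots\sigma_{j_k}\le\frac{M^k}{k!}.$$

For $k>44M$, this is at most $16^{-k}$. Therefore the vector $y=\sum_{k\ge0}\vartheta^{-k}N^k\phi$ satisfies

$$\|y\|\le2\sum_{k\le K}\vartheta^{-k}+1\le\frac{3\vartheta^{-K}}\delta.\tag{15}$$

**Step 3: testing against $y$.** Put $\theta'=1/(\vartheta\sqrt{r-1})$. From $y=\phi+\vartheta^{-1}Ny$, we get

$$\langle y,\phi\rangle=1,\qquad y_i=\theta'P_iX_iy_{-i}.$$

Since $\theta\theta'=1/(r-1)$, the identities (13) give

$$\sum_i\langle\rho_i,\theta'R_iy_{-i}\rangle=\sum_i\langle x_i,y_i\rangle-\frac1{r-1}\sum_i\langle x_{-i},y_{-i}\rangle=-\frac r{r-1}\langle x,\phi\rangle.$$

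By Cauchy–Schwarz,

$$\sum_i\|\rho_i\|^2\ge\frac{\vartheta^2\langle x,\phi\rangle^2}{\|y\|^2}.$$

Substituting this and (15) into (14) proves the lemma. ∎

### C.3 Completing the proof

Suppose that, for a fixed $T$, successful $T$-round protocols exist in arbitrarily large dimensions. We show that $T$ is at least a constant times each of the three terms in Theorem 2.

Condition on the loss pattern and on all random coins. The servers' states and downlink messages are then functions of the delivered uplink packets. Over the loss pattern, each worker delivers $qwdT$ bits in expectation.

**The term $\frac1{wq}\log\frac1\epsilon$.** Let $H_i=I$ for all $i$. Let $b_1$ be uniform in the unit ball, and let the other $b_i$ be zero. Then $x^*=b_1/n$.

If worker 1 delivers $\ell$ bits, there are at most $2^\ell$ possible outputs. By comparing volumes, the success probability is at most

$$2^\ell(n\sqrt\epsilon)^d\le2^\ell\epsilon^{d/4}.$$

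By Markov's inequality, the overall success probability is at most $\frac13+(2^{3qwT}\epsilon^{1/4})^d$. This forces $12qwT\ge\log_2(1/\epsilon)$. In particular, $T\ge1$.

**The other two terms.** Take $r\in\{3,n\}$ with $\kappa\ge48\sqrt r$, and set $\delta^2=12\sqrt r/\kappa$. Form $r$ groups of $\lfloor n/r\rfloor$ workers. Give every worker in group $i$ the Hessian

$$\frac n{r\lfloor n/r\rfloor}\cdot\frac{(1+\vartheta^2)I-r\theta A_i}{6\sqrt r},$$

whose norm is at most $1$. Give any remaining workers the Hessian $0$. Let every linear term be $\phi/\kappa$. Then

$$H=\frac{B(A)}{6\sqrt r},\qquad x^*=\frac{\delta^2}2u,\qquad\text{where }u=B(A)^{-1}\phi.$$

By Lemma 10, Assumption 1 holds with probability tending to one.

Treat each group as a player who writes its delivered packets on a blackboard. This gives a protocol with $rT$ turns. Project $\hat x$ onto the unit ball, which cannot increase its error on an admissible instance, and put $x=2\hat x/\delta^2$.

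Apply Lemma 11, and let $M$ and $K$ be as in Lemma 12. Then

$$K\le rT+1,\qquad\mathbb EK\le44\,\mathbb EM\lesssim\frac{nqwT}r.\tag{16}$$

Put $\varepsilon_1=\delta^2\vartheta^{2K}/144$. Lemmas 10, 11 and 12 give, up to terms that vanish in probability,

$$\begin{aligned}(x-u)^\top B(A)(x-u)&=x^\top B(A)x-2\langle x,\phi\rangle+\phi^\top B(A)^{-1}\phi\\&\ge-\frac1{1-\theta^2+\varepsilon_1}+\frac1{1-\theta^2}\\&\ge\frac{\varepsilon_1}2.\end{aligned}$$

When the protocol succeeds and $B(A)\preceq4I$, the left side is at most $16\epsilon/\delta^4$. We also have $\vartheta\ge\mathrm e^{-2\delta}$ and $\delta^6\ge8900/\kappa^3$. So, for large $d$, with probability at least $1/2$,

$$\epsilon\ge\kappa^{-3}\mathrm e^{-4\delta K}.$$

Since $\epsilon\le\kappa^{-4}$, this implies

$$K\ge\frac{\ln(1/\epsilon)}{16\delta}\gtrsim\frac{\sqrt\kappa}{r^{1/4}}\log\frac1\epsilon.$$

The choice $r=3$ is allowed because $\kappa\ge100$. The first bound in (16) then gives $T\gtrsim\sqrt\kappa\log(1/\epsilon)$.

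If $\kappa\ge48\sqrt n$, the choice $r=n$ and the second bound in (16) give

$$T\gtrsim\frac{\sqrt\kappa}{wqn^{1/4}}\log\frac1\epsilon.$$

If $\kappa<48\sqrt n$, this term is dominated by the term $\frac1{wq}\log\frac1\epsilon$ already proved. ∎

## D Proofs of the Corollaries

### D.1 Proof of Corollary 3

Only the upper bound remains. Let $k=d/m$. To encode a block $u\in\mathbb R^k$, let $s$ be the least power of two with

$$s\ge\max(\|u\|/\sqrt k,\ 2^{-k}).$$

Round each coordinate of $u/s$ to a neighboring integer, independently and without bias. Let $\mathcal Q(u)$ be $s$ times the result. Then

$$\mathbb E\mathcal Q(u)=u,\qquad\mathbb E\|\mathcal Q(u)\|^2\le2\|u\|^2+k4^{-k}.$$

The integer vector has $\ell_1$ norm at most $2k$. A signed unary code therefore represents it in at most $4k$ bits.

Replace each link map $\mathcal B$ in Algorithm 1 by $\frac12\mathcal B\mathcal Q$, with $\mathcal Q$ applied blockwise. Acknowledgements let each sender track the receiver's copy, so it can form the required difference. The new links satisfy (3) with $q/2$ in place of $q$ and with $\tau^2=d4^{-k}\to0$. Run the algorithm with the parameter $q/2$.

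We have $\|\mathcal Q(u)\|\le3\|u\|+1$ for every block. Over a fixed horizon, all vectors are therefore bounded independently of $d$. The exponent of $s$ takes $O(\log k)$ bits, so each packet fits in $5k$ bits for large $d$.

Proposition 6 and Markov's inequality now give $T^*\lesssim\Lambda\log(\kappa/\epsilon)\lesssim\Lambda\log(1/\epsilon)$. ∎

### D.2 Proof of Corollary 4

Each worker first averages $T_0=1+\lceil C\kappa^2\sigma^2/(n\epsilon)\rceil$ stochastic gradients at $0$. This gives an estimate $\hat b_i$ of $b_i$. Replacing every $b_i$ by $\hat b_i$ moves the minimizer by at most $\kappa^2\sigma^2/(nT_0)\le\epsilon/C$ in mean square.

Now run Algorithm 1. When a gradient at $z$ is needed, worker $i$ draws a stochastic gradient at $Rz$, divides it by $R$, and subtracts $\hat b_i$. The result has mean $H_iz-\hat b_i-b_i/R$ and variance at most $\sigma^2/R^2$.

Proposition 6 thus applies with linear terms $\hat b_i+b_i/R$ and with $\tau=\sigma/R$. Its initial-error term has expectation $O(1+\sigma^2)$. Taking $R$ large completes the proof. ∎

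### D.3 Proof of Corollary 5

We reduce to linear systems, as Agarwal et al. (2017) do. Put $\nu=\sqrt{\rho\epsilon}$. At the current point $x$, let $M_\alpha=\nabla^2f(x)+\alpha I$.

Two operations are available, each with failure probability small enough for a union bound over the whole run.

- Repeating every packet $\tilde O(1/q)$ times averages or broadcasts a vector exactly.
- If $0\le\alpha\le10$ and $M_\alpha\succeq\nu I$, then Proposition 6, applied to $M_\alpha/11$, solves a system in $M_\alpha$ in $\tilde O(\Lambda(1/\nu))$ rounds. The relative error can be made $\exp(-\mathrm{polylog})$.

With logarithmically many such solves, inverse power iteration from a random start finds a unit vector $u$ with $u^\top M_\alpha u\le2\lambda_{\min}(M_\alpha)$. Each step amplifies relative errors by $O(1/\nu)$, which the stated precision absorbs.

One iteration of the method has two parts.

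**Curvature search.** Start with $\alpha=10$. While $\alpha\ge6\nu$, compute such a vector $u$.

- If $u^\top\nabla^2f(x)u\le-\nu$, move by $\pm(\nu/\rho)u$, with the sign that makes the linear term nonpositive. This lowers $f$ by at least $\nu^3/(3\rho^2)$ and ends the iteration.
- Otherwise $\lambda_{\min}(M_\alpha)\ge(\alpha-\nu)/2$. Replace $\alpha$ by $3\alpha/4$. This preserves $M_\alpha\succeq\nu I$.

**Newton step.** If the loop finishes without a move, then $4.5\nu\le\alpha<6\nu$. Compute $s$ with

$$\|M_\alpha s+\nabla f(x)\|\le\nu\|s\|,$$

and put $R=\nu/(8\rho)$. If $\|s\|\le R$, then

$$\|\nabla f(x+s)\|\le7\nu R+\rho R^2/2<\epsilon,$$

and we output $x+s$.

Otherwise, move by $ts$ with $t=R/\|s\|<1$. Since $\nabla f(x)^\top s\le-s^\top(M_\alpha-\nu I)s$, we get

$$f(x+ts)-f(x)\le-\Big(t-\frac{t^2}2\Big)s^\top(M_\alpha-\nu I)s-\frac{\alpha-\nu}2R^2+\frac{\rho R^3}6\le-\nu R^2.$$

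Every iteration except the last therefore lowers $f$ by $\Omega(\epsilon^{3/2}/\sqrt\rho)$. Each iteration takes $\tilde O(\Lambda(1/\nu))$ rounds, which gives the stated bound. ∎

## E Properties of the Random Matrices

*Proof of Lemma 9.* Let $k=d/2$. Write a standard Gaussian $k\times k$ matrix in polar form $G=OP$. Then $O$ is Haar and independent of $P$, and $\mathbb EP=\chi I$ for a scalar $\chi$.

We have $\mathbb E\operatorname{tr}P^2=k^2$ and $\mathbb E\operatorname{tr}P^4=k^2(2k+1)$. Hölder's inequality gives

$$(\mathbb E\operatorname{tr}P^2)^3\le(\mathbb E\operatorname{tr}P)^2\,\mathbb E\operatorname{tr}P^4,$$

so $\chi^2\ge k/3$. Since $\mathbb E[G\mid O]=\chi O$, Jensen's inequality gives

$$\mathbb E\,\mathrm e^{\langle Q,O\rangle}\le\mathbb E\,\mathrm e^{\langle Q,G\rangle/\chi}\le\mathrm e^{3\|Q\|_F^2/(2k)}.$$

Let $\hat O=\mathbb E[O\mid\Omega]$. Applying Jensen's inequality again, now conditionally on $\Omega$, gives

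$$\langle Q,\hat O\rangle\le\ln\frac1{\Pr(\Omega)}+\frac{3\|Q\|_F^2}{2k}.$$

Take $Q=k\hat O/3$, and use $\|\mathbb E[A_i\mid\Omega]\|_F^2=2\|\hat O\|_F^2$. ∎

*Proof of Lemma 10.* We use two published results.

- Independent Haar orthogonal matrices are strongly asymptotically free (Collins and Male, 2014). That is, the normalized trace and the operator norm of any fixed polynomial in them and their transposes converge almost surely to those of the same polynomial in free Haar unitaries.
- A sum of $r\ge2$ free Haar unitaries has norm $2\sqrt{r-1}$ (Akemann and Ostrand, 1976).

It follows that $\|\sum_iA_i\|=\|\sum_iO_i\|\to2\sqrt{r-1}$. The spectrum of $B(A)$ therefore lies within $o(1)$ of $[(1-\vartheta)^2,(1+\vartheta)^2]$. This proves the first claim.

Call a word $\mathsf w$ over $[r]$ *reduced* if adjacent letters differ, and let $A_{\mathsf w}$ be the corresponding product. For a nonempty reduced word, $\phi^\top A_{\mathsf w}\phi\to0$ in probability. Indeed, it is zero when the length is odd. When the length is even, it is a diagonal entry of a nontrivial reduced word in the $O_i$ and their inverses. By conjugation invariance, this entry differs from the normalized trace by $o(1)$ in probability, and that trace tends to zero.

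Since $A_i^2=I$, any fixed finite set of the vectors $A_{\mathsf w}\phi$, for distinct reduced words, is asymptotically orthonormal. Put

$$u_k=\frac1{1-\theta^2}\sum_{\mathsf w\text{ reduced},\ |\mathsf w|\le k}\theta^{|\mathsf w|}A_{\mathsf w}\phi.$$

We have the identities

$$1+\vartheta^2-r\theta^2=1-\theta^2,\qquad(1+\vartheta^2)\theta^j=\theta\big(\theta^{j-1}+(r-1)\theta^{j+1}\big).$$

They show that $B(A)u_k-\phi$ involves only words of lengths $k$ and $k+1$. There are $r(r-1)^{j-1}$ reduced words of length $j$, so this vector has norm $O(\vartheta^k)+o(1)$.

By the first claim, $\|u_k-B(A)^{-1}\phi\|=O(\vartheta^k/\delta^2)+o(1)$ in probability. Also $\langle\phi,u_k\rangle\to1/(1-\theta^2)$. Letting $d\to\infty$ and then $k\to\infty$ proves the second claim. ∎
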